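# Deciding generic solvability of partially prescribed matrix inverse completion problems in every block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some of the complex $m\times m$ blocks of a block matrix, and some of the blocks of its inverse, are prescribed. We study the set of block sizes $m$ for which generic prescribed blocks admit a completion. For every configuration of known and unknown blocks, this set is empty, or contains all but finitely many positive integers, or consists of all but finitely many even positive integers. It is empty exactly when one of three dimension-free obstructions is present, and there is an algorithm which computes it.

The same results hold for the dominance of any noncommutative rational map, provided, for the algorithm, that its coefficients are algebraic numbers. We give no bound on the running time. The even case occurs for a completion problem in which some known blocks are constant or repeated.

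## 1 The problem

Let $A$ and $B$ be $n\times n$ block matrices whose blocks are complex $m\times m$ matrices. A *configuration* declares $l$ of the $2n^2$ blocks known and the rest unknown. The inverse completion problem asks for unknown blocks such that
$$AB=BA=I. \tag{1}$$

Barrett, Lundquist, Johnson and Woerdeman [BLJW] solved a $2\times2$ problem of this kind. Kronewitter [Kr] treated the blocks as noncommuting indeterminates and used partial Gröbner bases to analyze $3\times3$ configurations with eleven known blocks. His answers begin with a list of *compatibility conditions on the knowns*. These are polynomial equations, independent of $m$, which hold whenever a completion exists.

The absence of such equations does not imply that a completion exists, even for generic data.

### 1.1 A sample problem

Take the $k_i$ known and the $u_i$ unknown in
$$A=\begin{pmatrix}u_1&k_1\\k_2&u_2\end{pmatrix},\qquad B=\begin{pmatrix}u_3&k_3\\k_4&u_4\end{pmatrix}. \tag{2}$$
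The blocks $u_1,k_1,k_3,k_4$ determine a generic solution of (1), so by a dimension count they may be chosen generically. Then $k_2=k_3^{-1}u_1^{-1}k_1k_4u_1$.

In the free group on $u_1,k_1,k_3,k_4$, the four $k_i$ freely generate a subgroup. Hence no nonzero polynomial in the knowns and their inverses vanishes on the solutions of all sizes, and no Gröbner basis contains a compatibility condition. Nevertheless (1) forces $\operatorname{tr}k_1k_4=\operatorname{tr}k_3k_2$. Generic data cannot be completed in any size.

### 1.2 The general problem

Let $D$ be the free skew field over $\mathbb C$ on $x_1,\dots,x_g$, and put $x_0=1$. We assume $g\ge2$, adding an unused variable if necessary. Elements of $D$ are given by rational expressions, in which we allow the inversion of square matrices of subexpressions.

**Definition 1.1.** For expressions $r=(r_1,\dots,r_l)$, let $\mathcal M(r)$ be the set of $m\geq1$ for which
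$$r:M_m(\mathbb C)^g\dashrightarrow M_m(\mathbb C)^l$$
has nonempty domain and Zariski dense image.

For a configuration, the variables are the entries of $A$, and $r$ lists the known entries of $A$ and of $B=A^{-1}$. Then $m\in\mathcal M(r)$ says that generic known blocks of size $m$ can be completed. We may also impose *side conditions*, requiring some known blocks of $A$ to equal $0$, $\pm I$, or one another up to sign, as long as $A$ remains invertible over $D$. Each independent block is then listed once.

Any single $m$ can be tested by computing the rank of a Jacobian. Our problem is to determine all of $\mathcal M(r)$ by a finite computation.

## 2 The solution

The answer is phrased in terms of linear equations whose unknown matrices are multiplied on both sides.

### 2.1 Systems and pencils

A *system* is a $p\times q$ matrix over $D\otimes D^{\rm op}$, written
$$L(u)=\sum_j a_jub_j,\qquad a_j\in D^{p\times q},\quad b_j\in D.$$
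A *rational solution* is a vector $u\in D^q$ with $L(u)=0$. For tuples $X,Y$ of sizes $m,k$, let $L(X,Y)$ be the operator $u\mapsto\sum a_j(X)ub_j(Y)$ on $qm\times k$ matrices. For large $m$ put
$$e_L(m)=\dim\ker L(X,X),\qquad X\text{ generic of size }m.$$

The *adjoint* $L^*$ is obtained by transposing the matrix and exchanging left and right coefficients. It is the adjoint for the pairing $\langle s,u\rangle=\sum\operatorname{tr}(s_iu_i)$.

A *pencil* is a system of the form
$$L(u)=\sum_{i=0}^g C_iux_i,\qquad C_i\in D^{p\times q}. \tag{3}$$
Every system can be *linearized* to a pencil. Write $b_j=c_jP_j^{-1}d_j$, where $P_j$ is linear in $x_0,\dots,x_g$ and $c_j,d_j$ are constant vectors [CR]. Replace $L(u)=0$ by
$$v_jP_j=uc_j,\qquad \sum_j a_jv_jd_j=0.$$
The new unknowns are determined by $u$. So the solutions are unchanged, both over $D$ and at generic matrices of large size.

Differentiating $r$ gives a system $J$ with
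$$r\begin{pmatrix}X&H\\0&Y\end{pmatrix}=\begin{pmatrix}r(X)&J(X,Y)H\\0&r(Y)\end{pmatrix},$$
and $J(X,X)$ is the differential of $r$. A *pencil of $r$* is a linearization $L$ of $J^*$. For large $m$,
$$m\in\mathcal M(r)\iff e_L(m)=0. \tag{4}$$

For a configuration without side conditions, we may use instead the equivalent pencil
$$L(G,H)=GA-BH. \tag{5}$$
Here the unknown $G_{ji}$ is present when $A_{ij}$ is known, and $H_{ji}$ is present when $B_{ij}$ is known. All other entries of $G$ and $H$ are zero. Indeed, $\operatorname{tr}(G\,dA+H\,dB)=0$ means $G=BHB$.

### 2.2 Three obstructions

For a right subspace $W\subseteq D^q$ put
$$CW=\sum_iC_iW,\qquad \delta(W)=\dim CW-\dim W.$$
Call $W$ *shrunk* if $\delta(W)<0$, and *tight* if $\delta(W)=0$. In bases adapted to $W$ and $CW$, the pencil is block triangular. We denote its diagonal blocks by $L|_W$ and $L/W$.

**Definition 2.1.** A pencil $L$ is *obstructed* if there is a subspace $W$ for which one of the following holds.

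- **(O1)** $W$ is shrunk.
- **(O2)** $W$ is tight, and $L/W$ has a nonzero rational solution.
- **(O3)** $W$ is tight, and $(L|_W)^*$ has a nonzero rational solution.

Each obstruction gives $e_L(m)>0$ for all large $m$. In (O1), $L|_W$ has more unknowns than equations. In (O3), it is square and singular. In (O2), it is square, and either it is singular or the solution of $L/W$ lifts.

**Definition 2.2.** A pencil is *expanding* if $\delta(W)>0$ for all $W\ne0$. A square pencil with $q\geq1$ is an *atom* if it has no shrunk subspace and its only tight subspaces are $0$ and $D^q$.

### 2.3 A sample answer

For configuration (2), let $P=\operatorname{diag}(1,0)$, and put $G=PB-BP$ and $H=AP-PA$. Both matrices have zero diagonal, and $GA=P-BPA=BH$. This is obstruction (O2) with $W=0$.

## 3 Main results on generic inverse completion problems

### 3.1 The set of solvable block sizes

**Theorem 1.** *Let $r$ be any tuple of noncommutative rational expressions over $\mathbb C$, for instance that of a configuration, and let $L$ be a pencil of $r$. Exactly one of the following holds.*

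1. *$\mathcal M(r)$ is empty.*
2. *$\mathcal M(r)$ contains all but finitely many positive integers.*
3. *$\mathcal M(r)$ contains no odd integer, and all but finitely many even positive integers.*

*The first case occurs if and only if $L$ is obstructed. If the coefficients of $r$ are algebraic numbers, an algorithm determines the case and lists the finitely many exceptions.*

The theorem rests on the following description of the pieces of a pencil.

**Theorem 2.**

1. *If $L$ is expanding, then for all large $m$, $e_L(m)$ equals the dimension over $\mathbb C$ of the space of rational solutions.*
2. *Let $L$ be an atom such that neither $L$ nor $L^*$ has a nonzero rational solution. Then $e_L(m)=0$ for all large even $m$. For large odd $m$, $e_L(m)$ is constant and equals $0$ or $1$.*

### 3.2 A problem solvable only in even sizes

The operator
$$u\longmapsto aub-bua+cu-uc \tag{6}$$
is skew for the form $\operatorname{tr}(uv)$, so it is singular when $m$ is odd. For $m=2$, take $a,b,c$ to be the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. Up to nonzero factors, (6) then exchanges $I$ with $\sigma_3$ and $\sigma_1$ with $\sigma_2$. By direct sums, (6) is generically invertible for every even $m$.

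To obtain a completion problem with side conditions, let
$$A=\begin{pmatrix}I&-P&0&0\\0&I&-U&0\\0&0&I&-Q\\0&0&0&I\end{pmatrix},\quad
P=\begin{pmatrix}1&-1&0&0\\1&0&-1&0\\1&0&0&-1\\a&-b&c&-1\end{pmatrix},\quad
Q=\begin{pmatrix}1&1&1&b\\1&1&1&a\\1&1&1&1\\1&1&1&c\end{pmatrix}.$$
Here $a,b,c$ are known and $U=\operatorname{diag}(u_1,\dots,u_4)$. In $B$, prescribe the four diagonal blocks of the corner $PUQ$. Generic data can be completed exactly when (6) is invertible, that is, exactly when $m$ is even.

### 3.3 The strength and limitations of our method

When unknowns are multiplied on one side only, shrunk subspaces are the only obstruction. This is the theory of noncommutative rank [FR, IQS]. Systems whose left and right coefficients involve *independent* matrices are studied in [KVV, ACM]. A Jacobian has the *same* matrices on both sides, which is the source of (O2), (O3) and the parity phenomenon.

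The closest earlier result is due to Volčič [V2], who treats a single nonconstant function, $l=1$. He proves that the codimension of its image is eventually constant and at most one. He also compares sizes through block matrices, and finds conormal vectors in $D$. Theorem 1 treats any number of functions, but concerns dominance only.

Our results concern generic complex data in square blocks of a common size. They do not construct the completion. We have not determined whether case 3, or exceptional sizes in case 2, can occur for a configuration without side conditions.

## 4 Solving the generic inverse completion problem

The plan is to attach a small generic tuple to a much larger one and perturb their direct sum. In the absence of rational solutions, the two kernels cancel against each other, and a descent follows. Atoms satisfying a polynomial identity need a separate argument.

### 4.1 Background on the free skew field

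Let $U_m$ be the division algebra generated by $g$ generic $m\times m$ matrices, and let $Z_m$ be its center [Ro]. Let $\Omega$ be an algebraic closure of the field of rational functions in their entries. Then $U_m\otimes_{Z_m}\Omega=M_m(\Omega)$. So $e_L(m)$ is the dimension over $Z_m$ of the space of solutions in $U_m^q$.

We use three known facts.

- **(B1)** An expression for an element of $D$ has a value in $U_m$ for all large $m$. Two expressions for the same element agree wherever both are defined ([Am]; see [V2, §2.2]). In particular, a matrix of rank $\rho$ over $D$ has generic rank $\rho m$ for large $m$.
- **(B2)** Finitely many $\mathbb C$-linearly independent elements of $D$ are independent at some matrix tuple [V1]. By direct sums, they are independent over $Z_m$ for all large $m$.
- **(B3)** For independent generic matrices of sizes $m$ and $k$, the algebra $U_m\otimes U_k$ lies in a division algebra of $mk\times mk$ matrices [KVV, Proposition 2.6].

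Throughout, $F\subset\mathbb C$ is a countable algebraically closed field containing the coefficients of the pencil under discussion. A tuple, or a list of tuples, is *generic* if its entries are algebraically independent over $F$. For a complex tuple $Y$ we write $L(x,Y)=\sum C_i\otimes Y_i^T$, a matrix over $D$.

The next proof adapts the argument of [FR, IQS].

**Lemma 1.** *A pencil has no shrunk subspace if and only if $L(X,Y)$ is injective for generic pairs $(X,Y)$ of all large sizes.*

**Proof.** A shrunk subspace gives a kernel by counting dimensions. Assume there is none.

Let $\rho(k)$ be the rank of $L(x,Y)$ for generic $Y$ of size $k$. By (B1), $m\rho(k)$ is the generic rank of $L(X,Y)$ for large $m$. Hence $\rho(k)$ is the largest rank in $\mathcal S_k=\sum_i C_i\otimes M_k(\mathbb C)$, and by (B3) it is divisible by $k$. Since $\rho$ is superadditive, the integer $\rho(k)/k$ equals its maximum for all large $k$.

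Fix such a $k$, and suppose $T\in\mathcal S_k$ has rank $\rho(k)<qk$. Choose bases with $T=\operatorname{diag}(I,0)$, and let $T^+$ be its transpose in these bases. For $Z\in\mathcal S_{kh}$ and $t\in\mathbb C$, the rank of $T\otimes I_h+tZ$ is at most $h\rho(k)$. So the Schur complement of its leading block vanishes. Expand this complement in $t$, taking $Z$ with arbitrary elements of $\mathcal S_k$ on its block subdiagonal. We obtain
$$\mathcal S_k(T^+\mathcal S_k)^j\ker T\subseteq\operatorname{im}T\qquad(j\ge0).$$
Thus $V=\sum_j(T^+\mathcal S_k)^j\ker T$ satisfies $\mathcal S_kV\subseteq TV$, and $\dim\mathcal S_kV<\dim V$. The space $(I\otimes M_k(\mathbb C))V$ has the form $W\otimes\mathbb C^k$ and the same image under $\mathcal S_k$. So $W$ is shrunk, a contradiction.

Therefore $\rho(k)=qk$ for two consecutive values of $k$. Fact (B1) and direct sums in $Y$ finish the proof. $\square$

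The first half of the next proof is the standard argument for locally linearly dependent operators [BS].

**Lemma 2.** *Let $T_1,\dots,T_d$ be matrices of one shape over $U_m$, independent over $Z_m$, with $m\ge d^2$. Then $T_1\beta,\dots,T_d\beta$ are independent for all vectors $\beta$ over $\Omega$ in a dense open set. The same holds for row vectors.*

**Proof.** Suppose not. Choose $\beta$ maximizing the dimension of $\sum\Omega T_j\beta$, and a nonzero $T\in\sum\Omega T_j$ with $T\beta=0$. The rank of $T'\mapsto T'(\beta+t\beta')$ is maximal at $t=0$. Hence $T\beta'\in\sum\Omega T_j\beta$ for every $\beta'$, and $\operatorname{rank}T<d$.

The span of all combinations of rank less than $d$ is stable under $\operatorname{Aut}(\Omega/Z_m)$. It therefore contains a nonzero matrix over $U_m$, of rank less than $d^2$. But a nonzero matrix over $U_m$ has an invertible entry, and so has rank at least $m$. $\square$

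### 4.2 Perturbing a direct sum

Let $L$ have no shrunk subspace, and let $X^1,\dots,X^h$ be generic tuples of large sizes with sum $M$. Put
$$X_\varepsilon=X^1\oplus\dots\oplus X^h+\varepsilon H,\qquad L_\varepsilon=L(X_\varepsilon,X_\varepsilon)=L_0+\varepsilon L_1+\cdots,$$
where $H$ has zero diagonal blocks. The operator $L_0$ acts on block $(a,b)$ by $L(X^a,X^b)$. So $\ker L_0=\bigoplus\ker L(X^a,X^a)$. The operator $L_1$ sends block diagonal vectors to vectors with zero diagonal blocks.

Suppose that $L$ is square. Then $\ker L_0^*$ is also block diagonal, and each $v\in\ker L_0$ is the constant term of a series $v_\varepsilon$ with $L_\varepsilon v_\varepsilon=O(\varepsilon^2)$. Define the *coupling*
$$E(s,v)=\lim_{\varepsilon\to0}\varepsilon^{-2}\langle s,L_\varepsilon v_\varepsilon\rangle,\qquad s\in\ker L_0^*. \tag{7}$$
It is independent of the choice of $v_\varepsilon$, because the linear term is unique modulo $\ker L_0$. Exchanging $L$ and $L^*$ transposes $E$.

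**Lemma 3.** *We have*
$$e_L(M)\le\dim\{v\in\ker L_0: L_1v\in\operatorname{im}L_0\}.$$
*If $L$ is square, then $e_L(M)\le\dim\ker L_0-\operatorname{rank}E$.*

**Proof.** Over power series in $\varepsilon$, the kernel of $L_\varepsilon$ is a direct summand of rank at least $e_L(M)$. Its constant terms $v$ satisfy $L_1v\in\operatorname{im}L_0$, and in the square case $E(\cdot,v)=0$. $\square$

With two summands we write
$$X_\varepsilon=\begin{pmatrix}X&\varepsilon\beta\\\varepsilon\gamma&Y\end{pmatrix}.$$
Here $Y$ is a fixed generic complex tuple of large size $k$, and $X$ consists of the generic matrices of a much larger size $m$. For an index $\alpha=(j,b)$, let $\beta_\alpha$ be column $b$ of $\beta_j$, and let $\gamma_\alpha$ be row $b$ of $\gamma_j$. We regard $\beta$ as a column of these $gk$ vectors, and $\gamma$ as a row.

### 4.3 Expanding pencils

**Proof of Theorem 2(1).** For a complex tuple $Y$ of size $k$, put
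$$W(Y)=\{v\in D^q: C_jv\otimes y\in\operatorname{im}L(x,Y)\text{ for all }j\ge1,\ y\in\mathbb C^k\}.$$
Let $v\ne0$. Since $\delta(vD)>0$, we have $C_jv\ne0$ for some $j\ge1$.

The pencil $(u,z)\mapsto L(u)+C_jvz$ has no shrunk subspace. For a subspace meeting $\{z=0\}$ nontrivially, this follows from expansion. Any other nonzero subspace is spanned by a vector $(u,1)$. If its image were zero, then $C_iu=0$ for $i\ge1$, so $u=0$ and $C_jv=0$, a contradiction.

By Lemma 1 there is a $Y$ with $L(x,Y)$ injective and $v\notin W(Y)$. Since $W(Y\oplus Y')=W(Y)\cap W(Y')$, some $Y$ with $L(x,Y)$ injective has $W(Y)=0$. Together these conditions say that a certain matrix over $D$ is injective. By (B1), direct sums and openness, generic pairs $(X,Y)$ of any large sizes satisfy
$$C_j(X)vy\in\operatorname{im}L(X,Y)\text{ for all }j\ge1\text{ and all rows }y\quad\Longrightarrow\quad v=0. \tag{8}$$
In particular $W(Y)=0$ for large generic $Y$.

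We now apply Lemma 3 with two summands. For $0\oplus w$ with $w\in\ker L(Y,Y)$, the lower left block of the first-order condition is
$$\sum_{j\ge1} C_j(Y)w\gamma_j\in\operatorname{im}L(Y,X).$$
Since $L(Y,X)$ is right multiplication by a fixed matrix over $D$, this has the form $\gamma T'_w=0$. The matrix $T'_w$ is over $D$ and depends linearly on $w$. By (8), applied to $(Y,X)$, it is nonzero for $w\ne0$. Fact (B2) and Lemma 2 show that, for general $\gamma$, no nonzero $0\oplus w$ satisfies the condition.

Hence $e_L(m+k)\le e_L(m)$ for large $m$. So $e_L$ is bounded. By (B2), the rational solutions have a finite dimension $e_0$, and $e_0\le e_L(m)$ for large $m$.

Suppose $e_L(m)>e_0$, and choose a solution $u\in U_m^q$ outside the $Z_m$-span of the rational solutions. Let $Q$ be a matrix over $D$ whose kernel is $\operatorname{im}L(x,Y)$. For $\lambda u\oplus w$, apply $Q$ to the upper right block of the first-order condition. It becomes
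$$(\lambda T_u+T_w)\beta=0.$$
The columns of $T_u$ are the vectors $Q(C_ju\otimes e_b)$, and $T_w$ is a matrix over $D$ depending linearly on $w$.

Since $W(Y)=0$, we can recover $u$ from $T_u$ by left multiplication with a fixed matrix over $D$. If $T_u$ were in the $Z_m$-span of the $T_w$, then $u$ would be a $Z_m$-combination of a fixed finite set of vectors over $D$. By (B2) it would then be a combination of rational solutions, which it is not.

Lemma 2 therefore forces $\lambda=0$ for general $\beta$, and then $w=0$ as before. Thus $e_L(m+k)<e_L(m)$. Descent in each residue class modulo $k$ gives $e_L(m)=e_0$ for all large $m$. $\square$

The function $\delta$ is submodular. So, in a pencil without shrunk subspaces, tight subspaces are closed under sums and intersections. The quotient by the largest one is expanding.

**Corollary 1.** *Let $\Lambda$ be a pencil without shrunk subspaces whose equations include $L(u)=0$, where $L$ has no nonzero rational solution. If $u$ vanishes on the largest tight subspace $W$ of $\Lambda$, then for large $m$ every solution of $\Lambda$ over $U_m$ has $u=0$.*

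**Proof.** The coordinates $u$ and the equations $L(u)=0$ descend to $\Lambda/W$. Its solutions are spanned by its rational solutions, and these have $u=0$. $\square$

### 4.4 The algebra of an atom

Let $L$ be a square pencil with $L(x,Y_0)$ invertible, and enlarge $F$ to contain the entries of $Y_0$. With matrix units $E_\kappa$, write
$$L(x,Y_0)^{-1}(C_i\otimes I)=\sum_\kappa a_{i\kappa}\otimes E_\kappa,\qquad a_{i\kappa}\in M_q(D).$$
We abbreviate $a_{i\kappa}$ to $a_\nu$. The following remarks also apply to pencils with complex coefficients and their complex subspaces.

1. The equations $L(u)=0$ and $\sum_ia_{i\kappa}ux_i=0$, for all $\kappa$, are left linear combinations of each other.
2. A subspace $W$ is tight exactly when it is invariant under all $a_\nu$. Both conditions say that $L(x,Y_0)$ maps $W\otimes\mathbb C^{k_0}$ onto $CW\otimes\mathbb C^{k_0}$, where $k_0$ is the size of $Y_0$.
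3. If $\varphi$ intertwines the $a_\nu$ of two such pencils, then its graph is tight. Hence there is a $\psi$ with $\psi C_i=C_i'\varphi$ for all $i$.

Now let $L$ be an atom, and let $\mathcal A$ be the unital $F$-algebra generated by the $a_\nu$. It has no proper nonzero invariant subspace in $D^q$. Consequently $\mathcal A$ is prime, and every nonzero matrix commuting with it is invertible. Evaluation at a complex tuple $X$ of size $m$ makes $\mathbb C^{qm}$ into an $\mathcal A$-module $N(X)$.

The group $\operatorname{Aut}(\mathbb C/F)$ acts on $D$ through coefficients. Let $D_0$ be its fixed skew field, and let $\mathcal O=\mathbb CD_0$, a subring of $D$. We use the usual descent fact: in a finite-dimensional space with a basis of fixed vectors, every stable subspace is spanned by fixed vectors.

**Lemma 4.** *If $a\in\mathcal O$ has an expression defined somewhere in size $k$, then the rational map it defines in size $k$ is regular at every generic tuple.*

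**Proof.** The span of the conjugates of $a$ is spanned by fixed elements. These have expressions defined in size $k$. Their rational maps are fixed by $\operatorname{Aut}(\mathbb C/F)$, so their denominators have coefficients in $F$. $\square$

**Lemma 5.** *If $\mathcal A$ satisfies no polynomial identity, its commutant in $M_q(D)$ is $\mathbb C$.*

**Proof.** Let $H\notin\mathbb C$ commute with $\mathcal A$. Then $H-\lambda$ is invertible for every $\lambda\in\mathbb C$.

Consider the numbers which are eigenvalues of $H(X)$ for all $X$ of a given large size. This set is finite and can only shrink on passing to a multiple of the size. By (B1), each of its members eventually disappears. So it is empty for some size $k$.

At a direct sum of $j$ independent general tuples of size $k$, every eigenvalue of $H$ has multiplicity at most $qk$. The same then holds at a general tuple of size $jk$. The generalized eigenspaces are $\mathcal A$-invariant. Hence $\mathcal A$ satisfies the identities of $qk\times qk$ matrices in all these sizes, and so in $M_q(D)$. $\square$

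### 4.5 Atoms with a polynomial identity

**Proposition 1.** *Suppose that $\mathcal A$ satisfies a polynomial identity and that $e_L(m)>0$ for infinitely many $m$. Then $L$ has a nonzero rational solution.*

**Proof.** *Step 1: a small module.* A finitely generated prime algebra with a polynomial identity has a central element $c\ne0$ such that $\mathcal A[c^{-1}]$ is Azumaya, of constant rank $p^2$, over a finitely generated center $\mathcal Z$. This follows from the theorems of Posner, Artin–Procesi and Artin–Tate; see [Ro].

Take a generic complex $X$ of very large size $m$ with $e_L(m)>0$. By remark 1, $\mathcal Z$ acts on $\ker L(X,X)$. Let $w$ be a common eigenvector, with character $\chi$. Let $K\subset\mathbb C$ be the algebraic closure of the field generated by $\chi(\mathcal Z)$. Its transcendence degree $d$ over $F$ is bounded independently of $m$.

We have $\mathcal A[c^{-1}]\otimes_\chi K\cong M_p(K)$. This gives a representation $\sigma$ of $\mathcal A$ on $S=\mathbb C^p$, defined over $K$, whose image spans $M_p(\mathbb C)$. The $\chi$-eigenspace of $N(X)$ is a direct sum of copies of $S$ and contains the columns of $w$. So $S$ embeds in $N(X)$, and
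$$\sum_i\sigma(a_{i\kappa})\eta x_i=0\qquad\text{for all }\kappa \tag{9}$$
has a nonzero solution $\eta$ at $X$.

By remarks 1 and 2, exactly $p$ of the equations (9) are independent. We write them as $(\eta_1,\dots,\eta_p)Q=0$. Here $Q$ is a square linear matrix over $K$, and $Q(X)$ is singular. Since $S$ is simple, $Q$ is an atom. For linear matrices, the words tight, shrunk and atom refer to complex subspaces.

*Step 2: a dimension count.* Let $P$ be a linear matrix over a countable field $K'\supseteq F$, with $s$ columns and $s+\delta$ linearly independent rows. Suppose $P(X)\xi=0$, where the components $\xi_1,\dots,\xi_s\in\mathbb C^m$ are independent. Then
$$\delta m+\dim\ker P(X)\le\operatorname{trdeg}_FK'. \tag{10}$$

To see this, take $\xi$ generic in the kernel. The transcendence degree of $(X,\xi)$ over $K'$ is at least $gm^2-\operatorname{trdeg}_FK'+\dim\ker P(X)$. Once $\xi$ is given, the rows of $P$ impose $(s+\delta)m$ independent affine conditions on $X$. So this transcendence degree is at most $sm+gm^2-(s+\delta)m$, which proves (10).

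The *support* of a kernel vector $\xi$ is the smallest $W$ with $\xi\in W\otimes\mathbb C^m$. Suppose $P$ is defined over $K$ and has bounded size. Then $W$ is defined over a field of bounded transcendence degree. Applying (10) to $P|_W$ gives $\delta(W)\le0$ when $m$ is large.

*Step 3: a common factor.* This step plays the role of the results on free loci in [HKV]. Write $a_\nu=c_\nu P^{-1}b$, with $P$ linear over $F$ and $c_\nu,b$ constant over $F$. Homomorphisms $\iota:S\to N(X)$ are the solutions at $X$ of
$$Py=b\iota,\qquad c_\nu y=\iota\,\sigma(a_\nu). \tag{11}$$
These equations form a linear matrix $G$ over $K$, of bounded size, and $G(X)$ has a kernel.

If $X'$ has size $m$ and is generic over $K(X)$, then $G(X')$ is injective. Otherwise $S$ would embed in $N(X')$, and $\iota\eta$ would be a kernel vector of $L(X',X)$, contrary to Lemma 1. So $G$ has no shrunk subspace.

Let $f$ be the restriction of $G$ to its largest tight subspace. It is square and defined over $K$. By Step 2, $f(X)$ is singular.

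Take a generic point $X''$, over $K$, of a component of the hypersurface $\det f=0$ through $X$. It specializes to $X$, so it is generic over $F$. Since $S$ embeds in $N(X'')$, the values of $\chi$ are eigenvalues of matrices over $F(X'')$. Thus $K$ is algebraic over $F(X'')$. Comparing transcendence degrees gives $gm^2=d+(gm^2-1)$, so $d=1$.

Triangularize $f$ over $K$ with atoms on the diagonal. One of them, $f_1$, is singular at $X$. Choose a kernel vector of $(f_1\oplus Q)(X)$ with both parts nonzero. Its support is tight by Step 2. The support is not the whole space, since (10) would then give $2\le d$.

The intersections of this support with the two summands, and its projections to them, are tight. It is therefore the graph of an isomorphism. So $f_1$ and $Q$ differ by constant invertible factors.

*Step 4: a solution modulo $\mathcal O$.* For a square linear matrix $f$ with $s$ rows, put $M_f=\mathcal O^{1\times s}/\mathcal O^{1\times s}f$. By Step 3, the left $\mathcal O$-module $M_Q$ is a subquotient of $M_f$. It is nonzero. Otherwise $Q^{-1}$ would have entries in $\mathcal O$, and Lemma 4 would make $Q(X)$ invertible.

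The generators of $M_f$ give a solution of (11). Hence there is a $q\times p$ matrix $\iota$ over $M_f$ with $a_\nu\iota=\iota\sigma(a_\nu)$. Its entries generate $M_f$, because $P^{-1}$ has entries in $D_0$.

Regard $M_f^{1\times p}$ as a $(D_0,\mathcal A)$-bimodule through $\sigma$. Each matrix $\lambda\iota$, $\lambda\in\mathbb C$, defines a homomorphism into it from the simple bimodule $D_0^{1\times q}$. The sum of the images is stable under $\mathcal O$ on the left and $M_p(\mathbb C)$ on the right, so it is everything. Thus $M_f^{1\times p}$ is a sum of copies of $D_0^{1\times q}$, and so is its subquotient $M_Q^{1\times p}$. We obtain a nonzero $q\times p$ matrix $\iota'$ over $M_Q$ with $a_\nu\iota'=\iota'\sigma(a_\nu)$.

Right multiplication by $Q^{-1}$ embeds $M_Q$ in the space of solutions of (9) over $D/\mathcal O$. Let $\Xi_{bc}\in(D/\mathcal O)^q$ be component $b$ of column $c$ of $\iota'$. With $a\in\mathcal A$ acting on each entry of $\Xi$, we have
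$$a\,\Xi=\Xi\,\sigma(a),\qquad \sum_i\sigma(a_{i\kappa})\,\Xi\, x_i=0.$$
Put $u=\sum_b\Xi_{bb}$. Then $au=\operatorname{tr}(\sigma(a)\Xi)$. This shows both that $u\ne0$ and that $\sum_ia_{i\kappa}ux_i=0$. Lifting $u$, we get
$$u\in D^q\setminus\mathcal O^q,\qquad L(u)\in\mathcal O^q.$$

*Step 5: descent.* Choose a finite-dimensional space $V$, spanned by fixed vectors, containing $L(u)$. The space $V\cap L(D^q)$ is stable, so it is spanned by fixed vectors. If $L$ were injective on $D^q$, their preimages would be fixed, and $u$ would lie in $\mathcal O^q$. Hence $L$ is not injective on $D^q$. $\square$

### 4.6 Atoms without a polynomial identity

From now until the end of Section 4.7, $L$ is as in Theorem 2(2), and $e=e_L$.

Transposing all matrices turns $L^*$ into a pencil $L^\tau$. Its coefficients are the transposes of the $C_i$, with all products reversed. It is an atom satisfying the same hypotheses, and $e_{L^\tau}=e$. If the algebra of $L$ or of $L^\tau$ satisfies a polynomial identity, Proposition 1 gives $e(m)=0$ for all large $m$. We therefore assume that neither does.

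We first compute the coupling for two summands. For an expression $a$ over $F$, the lower left block of $a\begin{pmatrix}X&0\\\gamma&Y\end{pmatrix}$ has the form $\sum_\alpha\gamma_\alpha(\partial_\alpha a)(X)$. Here $\partial_\alpha a\in\mathcal O^k$, the row $\gamma_\alpha$ multiplies each entry, and
$$\partial_\alpha(aa')=(\partial_\alpha a)a'+a(Y)\,\partial_\alpha a'.$$
We apply $\partial_\alpha$ entrywise to matrices.

Let $u\in U_m^q$ solve $L$. Its first-order correction has upper right block $-L(X,Y)^{-1}\sum_{j\geq1} C_ju\beta_j$. Its lower left block is $\sum_\alpha\gamma_\alpha v_\alpha$, where $v_\alpha\in U_m^{qk}$ is determined by
$$\sum_i\bigl(C_i(Y)v_\alpha+(\partial_\alpha C_i)u\bigr)x_i=0. \tag{12}$$

Write $s\in\ker L^*(Y,Y)$ as a $k\times qk$ matrix with rows $s_b$, so that $\sum_i Y_isC_i(Y)=0$. Substitution in (7) gives
$$E(s,u)=\gamma\, T(s,u)\,\beta,\qquad T(s,u)_{\alpha,(j,b)}=s_bC_j(Y)v_\alpha+\ell_{\alpha jb}(s)\,u. \tag{13}$$
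The $\ell_{\alpha jb}(s)$ are rows over $D$, linear in $s$ and independent of $m$.

For $w\in\ker L(Y,Y)$, we similarly get $E(s,w)=\gamma\,c(s,w)\beta$, where $c(s,w)$ is a fixed matrix over $D$. For a solution $t\in U_m^q$ of $L^*$, transposition gives $E(t,w)=\gamma\,T'(t,w)\beta$.

**Lemma 6.** *Let $s^1,\dots,s^d$ be a basis of $\ker L^*(Y,Y)$, and fix finitely many $gk\times gk$ matrices $c_\mu$ over $D$. For large $m$, if $u^1,\dots,u^d\in U_m^q$ solve $L$ and*
$$\sum_hT(s^h,u^h)=\sum_\mu c_\mu z_\mu,\qquad z_\mu\in Z_m, \tag{14}$$
*then all $u^h$ vanish. The corresponding statement holds for $T'$.*

**Proof.** The statement for $T'$ is the statement for $L^\tau$, so we treat only $T$.

*Step 1: an auxiliary pencil.* Form a pencil $\Lambda$ in the unknowns $u^h,v^h_\alpha,z_\mu$. Its equations are:

- $L(u^h)=0$ and (12), for every $h$;
- $x_jz_\mu=z_\mu x_j$, for all $j$ and $\mu$;
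- each entry of (14), expanded by (13) and written twice, the second copy multiplied on the right by $x_1$.

This pencil is injective at generic pairs, so it has no shrunk subspace. Let $W$ be its largest tight subspace. By Corollary 1, it suffices to show that all $u^h$ vanish on $W$. Suppose they do not.

Each $z_\mu$ and each linear form in (14) vanishes on $W$. Otherwise, passing to its kernel would lower $\dim W$ by one and the dimension of the image by at least two, producing a shrunk subspace.

So $W$ is tight for the square pencil formed by the first group of equations. By remark 2 it is invariant under
$$u^h\mapsto a_\nu u^h,\qquad v^h_\alpha\mapsto(\partial_\alpha a_\nu)u^h+a_\nu(Y)v^h_\alpha.$$
By Lemma 5, its projection to the $u^h$ contains
$$\{(\lambda_1u,\dots,\lambda_du):u\in D^q\}$$
for some nonzero $\lambda\in\mathbb C^d$. Let $W'\subseteq W$ be the preimage of this subspace.

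*Step 2: a quotient of $N(Y)^d$.* Let $V\subseteq N(Y)^d$ be the largest complex submodule annihilated by the forms
$$(v^h)\longmapsto\sum_hs^h_bC_j(Y)v^h,\qquad j\ge1.$$
Put $S=N(Y)^d/V$, with action $\sigma$. Define $\pi:N(Y)\to S$ by $\pi v=[(\lambda_hv)_h]$.

The forms with $j=0$ are combinations of those with $j\ge1$, because $\sum_iY_is^hC_i(Y)=0$. If $\pi$ were zero, the nonzero matrix $\sum\lambda_hs^h$ would therefore annihilate every $C_i(Y)$. This contradicts the invertibility of $L(Y,X)$. So $\pi\ne0$.

We also claim that
$$\operatorname{Hom}(N(X'),S)=0\quad\text{for general }X'\text{ of size }k. \tag{15}$$
The matrix $\tilde s=(s^1,\dots,s^d)$ descends to the quotient pencil on $S$. Given a homomorphism $\varphi$, choose $\psi$ as in remark 3. Then $\sum_iY_i(\tilde s\psi)C_i(X')=0$. Since $L(X',Y)$ is invertible, $\tilde s\psi=0$. So the forms above annihilate the image of $\varphi$, and this image is zero by the maximality of $V$.

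*Step 3: a splitting.* On the invariant subspace $W'\cap\{u=0\}$, the equations (14) force $(v_\alpha^h)_h\in V\otimes D$. Hence, on $W'$, the class of $(v_\alpha^h)_h$ in $S\otimes D$ equals $\varphi_\alpha u$ for some matrix $\varphi_\alpha$ over $D$. Invariance of $W'$ says that
$$\varphi_\alpha a_\nu-\sigma(a_\nu)\varphi_\alpha=\pi\,\partial_\alpha a_\nu. \tag{16}$$

The right side has entries in $\mathcal O$. So $\varphi_\alpha$ induces a right $D_0$-linear map $D_0^q\to S\otimes(D/\mathcal O)$ which commutes with $\mathcal A$. If this map were nonzero, it would be injective. Then $\sigma$ would be faithful, and $\mathcal A$ would satisfy a polynomial identity. Thus $\varphi_\alpha$ has entries in $\mathcal O$.

By (15), the coefficient matrix of the linear system (16) has an invertible maximal square submatrix over $U_k$. So $\varphi_\alpha$ has an expression defined in size $k$. By Lemma 4, $\varphi_\alpha(X')$ is regular at $X'=Y$.

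*Step 4: the contradiction.* Let $X'$ be general of size $k$, and take $\gamma=Y-X'$. Conjugating a direct sum gives the difference formula
$$\sum_\alpha\gamma_\alpha(\partial_\alpha a_\nu)(X')=a_\nu(Y)-a_\nu(X').$$
By (16), the map $\pi+\sum_\alpha\gamma_\alpha\varphi_\alpha(X')$ is a homomorphism $N(X')\to S$. It is zero by (15). Letting $X'$ tend to $Y$ gives $\pi=0$, a contradiction. $\square$

**Proposition 2.** *For every large $k$, and all $m$ sufficiently large in terms of $k$,*
$$e(m+k)\le|e(m)-e(k)|. \tag{17}$$

**Proof.** Let $h=\min(e(m),e(k))$. Choose $h$ independent solutions of $L$ over $U_m$, and $h$ independent solutions of $L^*$. Apply Lemma 6, with the $c_\mu$ spanning the matrices $c(s,w)$.

The number of matrices involved is bounded in terms of $k$, so Lemma 2 applies. Fix a general $\beta$. Restrict $\gamma$ to the linear space on which the $(Y,Y)$ block of $E$ vanishes. On this space, each off-diagonal block of $E$, restricted to the chosen solutions, takes arbitrary values. Hence both have rank at least $h$ for general $\gamma$.

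Since the $(Y,Y)$ block is zero, $\operatorname{rank}E\ge2h$. Now apply Lemma 3. $\square$

Choose $k$ minimizing $e$ among large sizes. If $e(k)>0$, then (17) gives $e(m+k)\le e(m)-e(k)$ for all large $m$, which is impossible. So $e(k)=0$, and $e(m+k)\le e(m)$. Thus $e$ is eventually periodic.

Apply (17) to two large sizes in the same residue class. It shows that $e$ vanishes at all large even sizes. Applying (17) again, with one size even, shows that $e$ has a constant value $e_1$ at large odd sizes.

### 4.7 Odd sizes

**Definition 4.1.** A *parity certificate* for $L$ consists of a square pencil $\tilde L$, systems $\Theta,\Theta',\Phi$, and an odd size $k$ in which all of them and $L$ are defined, such that:

- $L\Theta=\Theta'\tilde L$ and $\tilde L^*\Phi=-\Phi^*\tilde L$;
- $\tilde L(X,Y)$ is invertible for generic pairs of size $k$;
- for generic $X$ of size $k$, $\ker\tilde L(X,X)$ is a line on which neither $\Theta$ nor $\Phi$ vanishes.

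The next lemma is the parity argument for isotropic subspaces, as in [Mu].

**Lemma 7.** *A parity certificate implies $e_L(jk)>0$ for every odd $j$.*

**Proof.** Consider the tuples of size $jk$ at which $\Theta$ and $\Phi$ are both injective on $\ker\tilde L$. They form a Zariski open, hence connected, set. It contains the generic direct sums of $j$ tuples of size $k$, where $\dim\ker\tilde L=j$.

On this set, the image of $v\mapsto(\tilde Lv,\Phi v)$ is maximal isotropic for the quadratic form $(a,b)\mapsto\langle b,a\rangle$. Its intersection with the maximal isotropic subspace $\{a=0\}$ has dimension $\dim\ker\tilde L$. The parity of such an intersection is constant in connected families. So the kernel is nonzero at a generic tuple, and $\Theta$ embeds it in $\ker L$. $\square$

**Proposition 3.** *If $e_1>0$, then $e_1=1$ and $L$ has a parity certificate.*

**Proof.** Couple a large odd tuple to a large even one. By Lemma 3 the coupling is zero. The diagonal block of $E$ belonging to the odd tuple is regular in its partner wherever the off-diagonal operators are invertible. So we may specialize the partner to a direct sum of two odd tuples and couple to only one of them. It follows that diagonal blocks also vanish when large odd tuples are coupled to each other.

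Take three summands of odd sizes $k_1\ll k_2\ll k_3$. Then $E=(E_{ab})$ has zero diagonal blocks. For $a\neq b$, the block $E_{ab}$ depends only on $H_{ab}$ and $H_{ba}$. By the proof of Proposition 2, it ranges over a dense set of $e_1\times e_1$ matrices.

Lemma 3 gives $\operatorname{rank}E\le2e_1$. The Schur complement of the first two blocks therefore vanishes, which for general $H$ says
$$E_{21}=-(E_{23}E_{13}^{-1})\,E_{12}\,(E_{32}^{-1}E_{31}).$$
Vary the coupling of the first two summands. This identity then determines $E_{23}E_{13}^{-1}$ up to a scalar. But that matrix ranges over a dense set, so $e_1=1$. The identity also shows that $E_{21}$ is a fixed nonzero multiple of $E_{12}$.

Fix $Y$ of size $k_1$, and let $w$ and $s$ span its two kernels. We have shown that, for all large odd $m$, the system
$$L(u)=0,\qquad L^*(t)=0,\qquad T(s,u)=T'(t,w) \tag{18}$$
has a nonzero solution over $U_m$. By Lemma 6, every nonzero solution has $u\ne0$ and $t\ne0$.

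Linearize the last two equations of (18). The resulting pencil is injective at generic pairs. Let $\tilde L$ be its restriction to its largest tight subspace, and let $\Theta,\Theta_2$ be the coordinate maps to $u,t$. Then
$$L\Theta=\Theta'\tilde L,\qquad L^*\Theta_2=\Theta_2'\tilde L,$$
where $\Theta'$ is a matrix over $D$ and $\Theta_2'$ is a system.

By Corollary 1, $\Theta\ne0$. Its image is tight, since neither its kernel nor its image can be shrunk. As $L$ is an atom, $\Theta$ and $\Theta'$ are onto. Hence $\Theta'^*$ embeds $\ker L^*$ in $\ker\tilde L^*$, and $\tilde L$ is singular in large odd sizes. Its kernel there is a line on which $\Theta$ and $\Theta_2$ are both nonzero.

Put $\Phi_\pm=\Theta'^*\Theta_2\pm\Theta_2'^*\Theta$. The two identities above give
$$\tilde L^*\Phi_\pm=\pm\Phi_\pm^*\tilde L.$$
Moreover $\Phi_++\Phi_-$ is nonzero on the kernel. If $\Phi_-$ is nonzero on the kernel for some large odd size, we have a certificate.

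Otherwise $\Phi_+$ identifies $\ker\tilde L$ with $\ker\tilde L^*$ in all large odd sizes. The equality
$$\langle\Phi_+v'_\varepsilon,\tilde Lv_\varepsilon\rangle=\langle\Phi_+v_\varepsilon,\tilde Lv'_\varepsilon\rangle$$
shows that the coupling $\tilde E$ of $\tilde L$ is symmetric under this identification. By (7), $\tilde E(\Theta'^*t,v)=E(t,\Theta v)$.

So, for three large odd summands, $E$ can be rescaled to a symmetric $3\times3$ matrix with zero diagonal and nonzero off-diagonal entries. Such a matrix is invertible, contrary to $\operatorname{rank}E\le2$. $\square$

This completes the proof of Theorem 2.

### 4.8 Proof of Theorem 1, and a recipe

Call $m_1,m_2\in\mathcal M(r)$ a *good pair* if $J(X,Y)$ and $J(Y,X)$ are onto for generic tuples of these sizes. At a direct sum, the differential of $r$ is the direct sum of the operators $J(X^a,X^b)$. So $\mathcal M(r)$ contains every nonzero combination of a good pair with nonnegative integer coefficients.

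By openness, $(m,m)$ is a good pair whenever $m\in\mathcal M(r)$. Hence $\mathcal M(r)$ is closed under taking multiples.

If $L$ is obstructed, then by Section 2.2 and (4), $\mathcal M(r)$ contains no large integer. It is therefore empty.

Suppose $L$ is not obstructed. Take a maximal chain $0=W_0\subset\dots\subset W_h$ of tight subspaces. It makes $L$ block triangular. The diagonal blocks are the atoms $L_j=(L|_{W_j})/W_{j-1}$ and the expanding pencil $L/W_h$.

A nonzero rational solution of $L_j$ or of $L/W_h$ would give (O2). One of $L_j^*$ would give (O3). By Theorem 2, all diagonal blocks are injective for large even $m$, and $L/W_h$ is injective for all large $m$.

If every $L_j$ is injective for large odd $m$, we are in case 2. Otherwise some $L_j$ is singular for all large odd $m$, and so is the square pencil $L|_{W_h}$. Closure under multiples then excludes every odd size, and we are in case 3. By Proposition 3, that $L_j$ has a parity certificate.

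The algorithm is as follows.

**I.** Form a pencil $L$ of $r$.

**II.** Run three searches in parallel:

- (a) for an obstruction;
- (b) for a good pair with greatest common divisor $1$;
- (c) for a good pair with greatest common divisor $2$, together with tight subspaces $W\subset W'$ and a parity certificate for $(L|_{W'})/W$.

**III.** If (a) succeeds, report that $\mathcal M(r)$ is empty. If (b) or (c) succeeds, report case 2 or case 3 respectively. Then find the exceptions by testing each size below $m_1m_2$.

Each report is correct by the arguments above and Lemma 7. One of the searches succeeds, because Lemma 1 shows that any two large members of $\mathcal M(r)$ form a good pair.

Finally, the searches are effective. Each object sought involves finitely many complex numbers. After an automorphism of $\mathbb C$ fixing $\overline{\mathbb Q}$, these lie in the computable field $\overline{\mathbb Q(t_1,t_2,\dots)}$. Equality in the free skew field over such a field is decidable [CR]. An identity in $D\otimes D^{\rm op}$ follows from finitely many linear relations in $D$. Every remaining condition is a rank computation in a fixed size. $\square$

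## 5 Conclusion

Polynomial compatibility conditions do not determine whether a block inverse completion problem can be solved. For generic complex blocks of a common size, the pencil $GA-BH$ does. If it is obstructed, no size is solvable. If it is not, every sufficiently large even size is solvable, and the set of all solvable sizes can be computed.

It would be useful to bound the size of the obstructions, and so to replace our searches by an efficient procedure.

## References

[Am] S. A. Amitsur, Rational identities and applications to algebra and geometry, *J. Algebra* 3 (1966).

[ACM] V. Arvind, A. Chatterjee and P. Mukhopadhyay, Trading determinism for noncommutativity in Edmonds' problem, *Proc. FOCS* (2024).

[BLJW] W. W. Barrett, M. E. Lundquist, C. R. Johnson and H. J. Woerdeman, Completing a block diagonal matrix with a partially prescribed inverse, *Linear Algebra Appl.* 223/224 (1995).

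[BS] M. Brešar and P. Šemrl, On locally linearly dependent operators and derivations, *Trans. Amer. Math. Soc.* 351 (1999).

[CR] P. M. Cohn and C. Reutenauer, On the construction of the free field, *Internat. J. Algebra Comput.* 9 (1999).

[FR] M. Fortin and C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, *Sém. Lothar. Combin.* 52 (2004).

[HKV] J. W. Helton, I. Klep and J. Volčič, Geometry of free loci and factorization of noncommutative polynomials, *Adv. Math.* 331 (2018).

[IQS] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, Non-commutative Edmonds' problem and matrix semi-invariants, *Comput. Complexity* 26 (2017).

[KVV] I. Klep, V. Vinnikov and J. Volčič, Multipartite rational functions, *Doc. Math.* 25 (2020); arXiv:1509.03316.

[Kr] F. D. Kronewitter, Using noncommutative Gröbner bases in solving partially prescribed matrix inverse completion problems, *Linear Algebra Appl.* 338 (2001), 171–199.

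[Mu] D. Mumford, Theta characteristics of an algebraic curve, *Ann. Sci. École Norm. Sup.* (4) 4 (1971).

[Ro] L. H. Rowen, *Polynomial Identities in Ring Theory*, Academic Press, 1980.

[V1] J. Volčič, Matrix coefficient realization theory of noncommutative rational functions, *J. Algebra* 499 (2018); arXiv:1505.07472.

[V2] J. Volčič, Eigenvalues of noncommutative rational functions, arXiv:2612.35832 (2026).
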